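# Group Distributionally Robust Softmax Policy Gradient: Permanent Failure and a Memory Threshold for Client Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (Group DRO) trains a shared policy by shifting weight toward clients with high costs. The exponentiated-gradient weights of the GroupDRO algorithm can collapse, but it has been unclear whether this can do lasting harm. We study a softmax policy over $n$ routes with costs in $[0,1]$, uniform initialization, and exact gradients. For every small $\epsilon$, we construct four clients for which one route costs everyone at most $\epsilon$, and unweighted training converges to that route. Under GroupDRO, one fixed client pays at least $1-\epsilon$ in every round, so no stopping rule or averaging scheme helps. This holds on an open set of costs, simultaneously for all sufficiently small constant policy steps that are at most a given multiple of the weight step.

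The cause is the memory of the weights. Suppose that steps are small and that the weights respond nearly greedily to a moving average of costs with memory of order $\tau^\alpha$ at training time $\tau$. For large $n$, the same failure occurs on an instance with duplicated routes whenever $K_\epsilon(\log n)/n\le\alpha\le1$. For $\alpha<1/n$ and $G$ clients, some mixture of iterates is always within a factor $G$ of optimal, up to step-size and temperature terms. Vanishing memory improves the factor to one.

## 1 Introduction

Robust federated policy learning seeks one policy that serves every client well. GroupDRO [Sagawa et al., 2020] pursues this goal by multiplying each client's weight by the exponential of its cost. Hamada et al. [2026] observed that aggressive GroupDRO steps worsen the worst-group cost of routing policies. They proved that the weights collapse if one client stays worst by a fixed margin. They then proposed KL-regularized weights computed from an exponential moving average (EMA) of costs, and proved stationarity when the policy step is small relative to the EMA coefficient.

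Their collapse result makes no claim about cost and excludes a changing worst client (their Remark B.1). Their EMA guarantee excludes coefficients that decay during a run. We ask how much harm GroupDRO can cause, and how slowly an EMA may forget before it causes the same harm.

Two obstacles stand in the way of a counterexample. **Challenge 1: Softmax plateaus end.** With fixed costs, softmax policy gradient eventually reaches the optimum [Mei et al., 2020]. A permanent failure must renew itself infinitely often. **Challenge 2: The weights cannot be scripted.** They are produced by a no-regret algorithm in a zero-sum game. Against a no-regret policy learner, the average policy would approach the minimax value [Freund and Schapire, 1999].

Our construction exploits the fact that *the policy and the weights average the past on different clocks*. The policy discounts each round by its softmax normalizer, whereas the weights do not. A route with many near-copies keeps the normalizer comparatively small. Rounds spent on such a route can dominate the policy's history while barely entering the history seen by the weights. This leads to three contributions, all for exact gradients and a shared softmax policy.

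1. **Permanent failure** (Theorem 1, Corollary 1). With small policy steps that are at most a given multiple of the weight step, GroupDRO can keep one client at cost $1-\epsilon$ forever although the minimax cost is at most $\epsilon$. This is essentially the largest possible gap.
2. **A memory threshold** (Theorems 1 and 2). For nearly greedy weights and small steps, the memory exponent at which such failure becomes possible lies between $1/n$ and $O_\epsilon((\log n)/n)$.
3. **Decay schedules for KL weights** (Corollary 2). Among power schedules, an EMA coefficient that decays more slowly than the policy step gives an optimal mixture up to the temperature term. At small fixed temperatures, a faster decay (up to $1/t$) permits permanent failure, even though all weights stay bounded away from zero.

## 2 Related work

**Group DRO.** Sagawa et al. [2020] proved convergence of averaged iterates for losses convex in the parameters. Our losses are linear in the policy but nonconvex in its logits. Guo and Yang [2024] developed moving-average methods for federated KL-regularized Group DRO, which Hamada et al. [2026] adapted to policy gradients. Their theorems concern stationarity and are consistent with ours. Daskalakis et al. [2020] proved global guarantees for two-timescale policy gradient in zero-sum games with direct parameterization. In our setting, making the weight step arbitrarily larger than the policy step does not help.

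**Softmax policy gradient.** Known obstructions for fixed objectives are long but finite delays [Li et al., 2023, Mei and Osband, 2026]. Hennes et al. [2020] showed experimentally that a scripted opponent and a dominated action can cause linear regret. We borrow three ingredients. Conservation of the logit sum is standard. The variables $e^{-\theta_a}$ appear in Lattimore [2026] and are related to the Burg-entropy reparameterization of Amid and Warmuth [2020]. Lattimore also uses many bad arms to amplify an early lead. Our additions are the self-renewing construction and the memory threshold.

**Learning in games.** Cycles with growing phases go back to Shapley [1964]. Multiplicative weights can have diverging iterates in zero-sum games even though its averages behave well [Bailey and Piliouras, 2018]. Vlatakis-Gkaragkounis et al. [2019] found cycles and spurious equilibria for gradient descent-ascent in hidden bilinear games. Cai et al. [2024] identified a lack of forgetfulness as a cause of slow last-iterate convergence, and Anagnostides et al. [2026] showed that follow-the-regularized-leader can fail in constrained nonconvex optimization. Our failure concerns the entire convex hull of the iterates, from the uniform start, on a problem that unweighted training solves.

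## 3 Problem formulation

There are $G$ clients and $n\ge2$ routes. Route $a$ has cost vector $c_a\in[0,1]^G$. A policy $\pi\in\Delta_n$ has client costs and worst-group cost

$$L(\pi)=\sum_a\pi_ac_a,\qquad F(\pi)=\max_gL_g(\pi).$$

Write $\mathrm{OPT}=\min_\pi F(\pi)$. The clients share the policy $\pi_\theta=\operatorname{softmax}(\theta)$, with $\theta\in\mathbb R^n$. This model has bounded costs, smooth losses, and bounded REINFORCE estimators, so it meets the regularity assumptions of Hamada et al. [2026].

We judge a run $\pi_0,\pi_1,\dots$ by

$$V=\inf\{F(\pi):\pi\in\operatorname{conv}\{\pi_0,\pi_1,\dots\}\}.$$

A lower bound on $V$ applies to the last iterate, the best iterate, and every weighted average of policies.

## 4 Algorithm

Start from $\theta_0=0$ and any cost estimate $w_0\in[0,1]^G$. With $\pi_t=\pi_{\theta_t}$, $L_t=L(\pi_t)$, and client weights $q_t\in\Delta_G$, update

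$$\theta_{t+1}=\theta_t-\eta_t\sum_gq_{t,g}\nabla_\theta L_g(\pi_{\theta_t}),\qquad w_{t+1}=(1-\beta_t)w_t+\beta_tL_t.\tag{1}$$

This is federated averaging with full participation and one exact local step. Throughout, $\eta_t,\beta_t\in(0,1]$ and $\sum_t\eta_t=\infty$. The steps and weights may depend on the trajectory. Define

$$\tau_t=\sum_{i<t}\eta_i,\qquad \rho_t=\frac{\eta_t}{\beta_t},\qquad r_t=\max_gw_{t,g}-\langle q_t,w_t\rangle.$$

We call $\tau_t$ the *training time*. The *memory* $\rho_t$ is the length of the averaging window in training time. The gap $r_t$ measures how far the weights are from a greedy response to $w_t$.

Softmax weights $q_t=\operatorname{softmax}(w_t/\lambda_t)$ maximize $\langle q,w_t\rangle$ plus $\lambda_t$ times the entropy of $q$. Comparison with a point mass gives

$$r_t\le\lambda_t\log G.\tag{2}$$

Three rules are of interest.

- **Empirical risk minimization (ERM)** uses uniform weights.
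- **GroupDRO** uses $\eta_t=\eta$ and $q_t=\operatorname{softmax}(\eta_q\sum_{i<t}L_i)$. Thus $\beta_t=1/(t+1)$, $\lambda_t=1/(\eta_qt)$, and $\rho_t=\tau_t+\eta$.
- **KL-EMA** uses $q_t=\operatorname{softmax}(w_t/\lambda)$ at a fixed temperature $\lambda$.

## 5 Convergence analysis

All proofs are in the appendix.

### 5.1 Failure under long memory

**Assumption 1 (Long memory with parameters $\delta,C,\alpha$).** In every round with $\tau_t\ge C$,

$$\eta_t\le\delta,\qquad r_t\le\delta,\qquad \tau_t^\alpha/C\le\rho_t\le C\tau_t.$$

The upper bound on $\rho_t$ excludes estimates that are effectively frozen.

**Theorem 1 (Permanent failure).** For every $\epsilon\in(0,1/4]$ there are $\delta,K>0$ with the following property. Let $C\ge1$, $n\ge n_0(\epsilon,C)$, and $G\in\{3,4\}$. There is a cost table $c^\circ$ with a distinguished route $a^\star$ such that the conclusions below hold for every run satisfying Assumption 1, provided that either

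- (i) $c=c^\circ$ and $K(\log n)/n\le\alpha\le1$, or
- (ii) $c$ is within $\delta$ of $c^\circ$ in every entry and $\alpha=1$.

Route $a^\star$ costs every client at most $\epsilon$, and ERM with the same steps converges to it. The run nevertheless has $\pi_{t,a^\star}\to0$. If $G=3$, then $V\ge1/3-\epsilon$. If $G=4$, then

$$L_{t,4}\ge1-\epsilon\quad\text{for every }t\ge0,\qquad\text{so}\qquad V\ge1-\epsilon.$$

**Corollary 1 (GroupDRO).** Fix $\epsilon\in(0,1/4]$ and $R>0$, and let $\delta$ be as in Theorem 1. There is a nonempty open set of four-client instances with $\mathrm{OPT}\le\epsilon$ on which GroupDRO has $V\ge1-\epsilon$ for all step sizes satisfying $0<\eta\le\min\{\delta,R\eta_q\}$.

The instances do not depend on the step sizes, so tuning them to the horizon within this range does not help.

### 5.2 Guarantees under short memory

Let $\bar\eta,\bar r,\bar\rho$ denote the upper limits of $\eta_t,r_t,\rho_t$.

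**Theorem 2 (Short memory).** For every instance and every run of (1):

- (a) $V\le\mathrm{OPT}+\bar r+\bar\eta+\bar\rho/2$.
- (b) If $\rho_t=o(\tau_t^{1/n})$, then $V\le G(\mathrm{OPT}+\bar r+\bar\eta)$.

Both bounds are obtained from explicit running averages of the policies. When $\bar r=\bar\eta=0$ and $G=4$, any memory exponent below $1/n$ gives $V\le4\,\mathrm{OPT}$. An exponent of $K(\log n)/n$ already allows $V/\mathrm{OPT}\ge(1-\epsilon)/\epsilon$.

### 5.3 Decaying EMA coefficients

**Corollary 2 (KL-EMA).** Let $\eta_t=\eta(t+1)^{-k}$ and $\beta_t=\beta(t+1)^{-l}$, where $\eta,\beta\in(0,1]$, $0<k<1$, and $0<l\le1$.

- If $l<k$, then $V\le\mathrm{OPT}+\lambda\log G$ on every instance.
- If $l=k$, then $V\le\mathrm{OPT}+\lambda\log G+\eta/(2\beta)$ on every instance.
- If $l>k$ and $\lambda\le\delta/2$, with $\epsilon,\delta$ as in Theorem 1, some four-client instance has $\mathrm{OPT}\le\epsilon$ and $V\ge1-\epsilon$.

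In the last case every weight is at least $e^{-1/\lambda}/G$ in every round. A positive floor on the weights is therefore not sufficient for robustness.

## 6 Conclusion

Reweighting toward the worst client can permanently exclude a route that is good for everyone and that unweighted training finds. Within the family (1), with small steps and nearly greedy weights, this failure becomes possible at a memory exponent of order $1/n$, up to a logarithm.

**Limitations.** We assume exact costs and gradients, as does the collapse analysis of Hamada et al. [2026]. The policy has shared logits and does not condition on the instance. Case (i) of Theorem 1 uses exact copies of routes, and robustness to perturbation is proved only for $\alpha=1$. The constants are large, and we do not claim that this mechanism explains the degradation seen in experiments. The logarithmic gap and the tightness of the factor $G$ remain open.

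## A Proofs

### A.1 The policy's clock

Set $u_{t,a}=e^{-\theta_{t,a}}$ and $Z_t=\sum_a1/u_{t,a}$, so that $\pi_{t,a}=1/(Z_tu_{t,a})$. Define

$$h_t=\frac{\eta_t}{Z_t},\qquad s_t=\sum_{i<t}h_i,\qquad Q_t=\sum_{i<t}h_iq_i,\qquad E_t=\sum_{i<t}h_i\eta_i.$$

We call $s_t$ the *clock*. For $t\ge1$, let $x_t=Q_t/s_t\in\Delta_G$ be the clock average of the weights. Then $x_{t+1}$ is a convex combination of $x_t$ and $q_t$.

**Lemma A.1 (Clock identity).** We have $\prod_au_{t,a}=1$, $Z_t\ge n$, and

$$u_{t,a}=1+\langle Q_t,c_a\rangle-\sum_{i<t}h_i\langle q_i,L_i\rangle+E_{t,a},\qquad 0\le E_{t,a}\le E_t.\tag{3}$$

Moreover, $h_t\le1/n$, $u_{t,a}\le1+2s_t$, and

$$ns_t\le\tau_t\le n(1+2s_t)^n.\tag{4}$$

In particular, $s_t\to\infty$.

*Proof.* Put $d_a=\langle q_t,c_a-L_t\rangle\in[-1,1]$. The update is $\theta_{t+1,a}=\theta_{t,a}-\eta_t\pi_{t,a}d_a$. Since $\sum_a\pi_{t,a}d_a=0$, the logits always sum to zero. The AM–GM inequality then gives $Z_t\ge n$.

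Next, $u_{t+1,a}=u_{t,a}\exp(\eta_t\pi_{t,a}d_a)$ and $u_{t,a}\eta_t\pi_{t,a}=h_t$. The inequalities $1+y\le e^y\le1+y+y^2$ for $|y|\le1$ give

$$0\le u_{t+1,a}-u_{t,a}-h_td_a\le h_t\eta_t.$$

Summation proves (3) and the bound on $u_{t,a}$. Finally, the product identity gives $Z_t\le n/\min_au_{t,a}\le n(1+2s_t)^{n-1}$. Since $\tau_t=\sum_{i<t}h_iZ_i$, (4) follows. □

We also use two elementary facts. First,

$$\sum_{i=j}^{t-1}\eta_i/\tau_i\ge\log(\tau_t/\tau_j)\qquad(1\le j\le t).\tag{5}$$

Hence $\sum_t\beta_t=\infty$ whenever $\rho_t=O(\tau_t)$. Second, if $\sum_t\beta_t=\infty$ and $y_{t+1}\le(1-\beta_t)y_t+\beta_tb_t$, then $\limsup y_t\le\limsup b_t$.

### A.2 Proof of Theorem 2

Let $\pi^\star$ minimize $F$. Note that $\limsup E_t/s_t\le\bar\eta$.

**Part (a).** Assume $\bar\rho<\infty$. The norm $\|\nabla_\theta L_g\|_1$ is the mean absolute deviation of a $[0,1]$-valued variable, so it is at most $1/2$. Thus $\|L_{t+1}-L_t\|_\infty\le\eta_t/4$. The tracking error $e_t=\|w_t-L_t\|_\infty$ satisfies

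$$e_{t+1}\le(1-\beta_t)e_t+\beta_t\rho_t/4,$$

so $\limsup e_t\le\bar\rho/4$. Also $F(\pi_t)\le\langle q_t,L_t\rangle+r_t+2e_t$.

Averaging (3) under $\pi^\star$ and using $u_{t,a}>0$ gives

$$\sum_{i<t}h_i\langle q_i,L_i\rangle\le1+s_t\,\mathrm{OPT}+E_t.$$

By convexity of $F$, the mixtures $s_t^{-1}\sum_{i<t}h_i\pi_i$ satisfy the claimed bound in the limit.

**Part (b).** We have $\sum_a\pi_{t,a}u_{t,a}=n/Z_t\le1$. Subtracting the averages of (3) under $\pi_t$ and $\pi^\star$ gives

$$\langle x_t,L_t\rangle\le\mathrm{OPT}+(1+E_t)/s_t.$$

Let $J_t=\langle x_t,w_t\rangle$. Since $x_{t+1}-x_t=(h_t/s_{t+1})(q_t-x_t)$ and $h_t\le\beta_t\rho_t$,

$$J_{t+1}\le(1-\beta_t)J_t+\beta_t\big(\langle x_t,L_t\rangle+\rho_t/s_t\big).$$

The hypothesis and (4) give $\rho_t/s_t\to0$. Therefore $\limsup J_t\le\mathrm{OPT}+\bar\eta$.

With $M_t=\max_gw_{t,g}$, we have

$$\langle x_t,q_t\rangle M_t=\sum_gx_{t,g}q_{t,g}w_{t,g}+\sum_gx_{t,g}q_{t,g}(M_t-w_{t,g})\le J_t+r_t.$$

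Furthermore, $\limsup\langle x_t,q_t\rangle\ge1/G$. Otherwise, summing

$$\|Q_{t+1}\|_2^2-\|Q_t\|_2^2\le2h_ts_t\langle x_t,q_t\rangle+h_t^2$$

would give $\|Q_t\|_2^2\le\omega s_t^2+O(s_t)$ for some $\omega<1/G$. This contradicts $\|Q_t\|_2^2\ge s_t^2/G$.

It follows that $\liminf M_t\le G(\mathrm{OPT}+\bar\eta+\bar r)$. Up to the vanishing contribution of $w_0$, the vector $w_t$ is the cost vector of a mixture of past policies. Hence $V\le\liminf M_t$. □

### A.3 Construction for Theorem 1

Set

$$\kappa=\epsilon/8,\qquad\sigma=\kappa^3/8,\qquad\chi=\kappa\sigma/16,\qquad\gamma=\kappa^2/400,\qquad K=2/\gamma.$$

Choose $\nu\in(0,1/8]$ small enough that

$$\frac{8\nu}{\chi}\le\frac{\kappa}{32},\qquad \frac{16\nu}{\kappa^3}\le\frac\kappa{64},\qquad\frac{(1+\chi/2)^{-1/(8\nu)}}{\nu}\le\frac\kappa{64},\qquad4\nu\log\frac8{\kappa^3}\le2\gamma.\tag{6}$$

Then choose $0<\delta\le\chi/32$ with $(2\delta)^{\nu/2}\le\sigma/36$. All these constants depend only on $\epsilon$. Below, $n$ is sufficiently large in terms of $\epsilon$ and $C$.

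Let $N=\lceil\nu n\rceil$, and read indices $g\in\{1,2,3\}$ cyclically. The table $c^\circ$ contains the following routes.

| Route | Copies | Client $g-1$ | Client $g$ | Client $g+1$ | Client 4 |
|---|---|---|---|---|---|
| Specialist $A_g$ | $N$ for each $g$ | $\kappa$ | $0$ | $1-3\kappa$ | $1-6\kappa$ |
| Trap $B_g$ | 1 for each $g$ | $\kappa^3$ | $1-4\kappa$ | $1-5\kappa$ | $1-6\kappa$ |
| $a^\star$ | 1 | $2\kappa$ | $2\kappa$ | $2\kappa$ | $2\kappa$ |

All remaining routes are *decoys*, with costs

$$c_D^\circ=(1,\ 1-\kappa,\ 1-2\kappa,\ 1-5\kappa)$$

for clients $1,2,3,4$. For $G=3$, delete client 4. The number $m=3N+4$ of non-decoys lies in $[\nu n,4\nu n]$, so at least $n/2$ routes are decoys.

**Proof roadmap.** Stage 1 shows that the policy nearly best-responds to $x_t$, and that $a^\star$ is not a best response near the edges of the triangle spanned by clients $1,2,3$. Stage 2 uses the decoys to bring $x_t$ near a vertex. Stage 3 moves $x_t$ along an edge to the next vertex. On the way, a trap consumes enough training time to overwrite $w_t$, and the specialists then advance the clock before $w_t$ can react. Stage 4 repeats this forever.

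### A.4 Stage 1: Policy and weight estimates

Rounds with $\tau_t<C$ contribute at most $(C+1)/n\le\delta/2$ to the clock. Hence $E_t\le\delta/2+\delta s_t$. In both cases of the theorem, (3) gives, for all routes $a,b$,

$$\big|u_{t,a}-u_{t,b}-\langle Q_t,c_a^\circ-c_b^\circ\rangle\big|\le4\delta\max\{s_t,1/2\}.\tag{7}$$

Define

$$\Phi_t=\max_{a\text{ non-decoy}}\langle Q_t,c_D^\circ-c_a^\circ\rangle.$$

Every coordinate of $c_D^\circ-c_a^\circ$ lies in $[\kappa,1]$, and is at least $1/2$ when $a=a^\star$. Consequently,

$$\kappa h_t\le\Phi_{t+1}-\Phi_t\le h_t,\qquad s_t/2\le\Phi_t\le s_t.\tag{8}$$

From (7),

$$\begin{aligned}\max_au_{t,a}&\le\min_au_{t,a}+\Phi_t+4\delta\max\{s_t,1/2\},\\ u_{t,a}&\ge\Phi_t-4\delta\max\{s_t,1/2\}\quad\text{for every decoy }a.\end{aligned}\tag{9}$$

Distances between cost vectors are measured in the maximum norm. A policy is *concentrated* on a set of routes if it puts mass at most $\kappa/32$ outside that set. Its cost vector is then within $\kappa/16$ of the convex hull of the corresponding vectors $c_a^\circ$.

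Round $t$ is *on edge $g$* if $s_t\ge1/2$ and $x_t$ puts mass at most $\sigma$ outside $\{g-1,g\}$. For such a round, write $z_t=x_{t,g}$. Its *candidates* are:

- the trap $B_g$;
- the copies of $A_{g-1}$, if $z_t<\kappa/4$;
- the copies of $A_g$, if $z_t>\kappa/2$.

**Lemma A.2 (Policy on an edge).** On edge $g$, every non-decoy that is not a candidate has $u_{t,a}\ge\kappa^3s_t/2$. The policy is concentrated on candidates and decoys. If $\Phi_t\ge1+\chi$, it is concentrated on candidates alone.

*Proof.* Put weights $1-z$ and $z$ on clients $g-1$ and $g$, where $z=z_t$. Under $c^\circ$, the weighted costs of $A_{g-1}$, $B_g$, and $A_g$ are respectively

$$(1-3\kappa)z,\qquad\kappa^3(1-z)+(1-4\kappa)z,\qquad\kappa(1-z).$$

If $z\ge\kappa/4$, the first exceeds the second by at least $\kappa^2/4-\kappa^3\ge\kappa^3$. If $z\le\kappa/2$, the third exceeds the first by at least $\kappa-z\ge\kappa^3$.

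The other non-decoys $A_{g+1},B_{g+1},B_{g-1},a^\star$ have cost pairs

$$(1-3\kappa,\kappa),\qquad(1-5\kappa,\kappa^3),\qquad(1-4\kappa,1-5\kappa),\qquad(2\kappa,2\kappa).$$

Each exceeds the pair $(\kappa,0)$ of $A_g$ by at least $\kappa^3$ in both coordinates.

Replacing these weights by $x_t$ changes a cost difference by at most $2\sigma$. By (7), each non-decoy that is not a candidate therefore has

$$u_{t,a}\ge(\kappa^3-2\sigma-4\delta)s_t\ge\kappa^3s_t/2.$$

Since $Z_t\ge n$, the total mass of these routes is at most $16\nu/\kappa^3\le\kappa/64$.

If $\Phi_t\ge1+\chi$, then (8) and (9) give $u_{t,a}\ge(1-8\delta)\Phi_t\ge1+\chi/2$ for every decoy. AM–GM over the non-decoys and the product identity yield

$$Z_t\ge m\Big(\prod_{a\text{ decoy}}u_{t,a}\Big)^{1/m}\ge\nu n(1+\chi/2)^{1/(8\nu)}.$$

By (6), the decoys have total mass at most $n/Z_t\le\kappa/64$. □

**Lemma A.3 (Weights and estimates).**

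- (a) If $\tau_t\ge C$, then $q_t$ puts mass at most $\sigma/2$ on clients whose estimate is at least $\kappa/2$ below the largest estimate.
- (b) Suppose that $\tau_j\ge C$, that $\tau_t/\tau_j\ge(16/\kappa)^C$, and that $L_i$ is within $\kappa/16$ of $v\in[0,1]^G$ for $j\le i<t$. Then $w_t$ is within $\kappa/8$ of $v$.

*Proof.* In (a), the mass is at most $2r_t/\kappa\le\sigma/2$. In (b), the bound $\beta_i\ge\eta_i/(C\tau_i)$ and (5) give

$$\prod_{i=j}^{t-1}(1-\beta_i)\le(\tau_j/\tau_t)^{1/C}\le\kappa/16.$$

Unrolling the recursion for $w_t$ proves the claim. □

Define the convex set

$$W_g=\{w:\ w_g\ge w_j+\kappa/2\text{ for every client }j\notin\{g-1,g\}\}.$$

By the table, $W_g$ contains the closed $\kappa/4$-neighborhoods of $c^\circ_{A_{g-1}}$, $c^\circ_{B_g}$, and $c^\circ_{B_{g-1}}$. The set $W_2$ also contains that neighborhood of $c_D^\circ$.

Call round $T$ a *$g$-checkpoint* if

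$$\tau_T\ge C,\qquad\Phi_T\ge1+\chi,\qquad x_{T,g-1}\ge1-\sigma,\qquad w_T\in W_g.$$

### A.5 Stage 2: The first checkpoint

**Lemma A.4.** Let $T_-$ and $T_+$ be the first rounds with $\Phi_t\ge1-\chi$ and $\Phi_t\ge1+\chi$, respectively. Before $T_-$, every route has $u_{t,a}\ge\chi/2$. All rounds in $[T_-,T_+]$ are on edge 2, and $T_+$ is a 2-checkpoint.

*Proof.* Both rounds exist because $s_t\to\infty$. For $t<T_-$ we have $s_t\le2$. Since $\max_au_{t,a}\ge1$, (9) gives $\min_au_{t,a}\ge\chi-8\delta\ge\chi/2$. The non-decoys then have mass at most $8\nu/\chi$, so the policy is concentrated on decoys.

Put $C_1=(C+1)(16/\kappa)^C$. Apply Lemma A.3(b) from the first round with $\tau_j\ge C$. It shows that $w_t$ is within $\kappa/8$ of $c_D^\circ$ whenever $t\le T_-$ and $\tau_t\ge C_1$. For these rounds, Lemma A.3(a) gives $q_{t,1}\ge1-\sigma/2$. They include $T_-$, because $\tau_{T_-}\ge ns_{T_-}\ge n/2$.

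Rounds with $\tau_t<C_1$ contribute at most $(C_1+1)/n$ to the clock. By (8), $s_{T_+}-s_{T_-}\le(2\chi+1/n)/\kappa$. Hence, for $T_-\le t\le T_+$,

$$s_t-Q_{t,1}\le\frac{C_1+1}{n}+\frac{\sigma s_t}{2}+\frac{2\chi+1/n}{\kappa}\le\frac{\sigma s_t}2+\frac\sigma4\le\sigma s_t.$$

These rounds therefore have $x_{t,1}\ge1-\sigma$ and lie on edge 2. By Lemma A.2, their policies are concentrated on $A_1$, $B_2$, and decoys, so $L_t\in W_2$. Since $w_{T_-}\in W_2$, convexity gives $w_{T_+}\in W_2$. □

### A.6 Stage 3: From one checkpoint to the next

**Lemma A.5.** Every $g$-checkpoint $T$ is followed by a $(g+1)$-checkpoint, and all rounds from the first to the second are on edge $g$.

*Proof.* By (8), $s_t\ge\Phi_t\ge1+\chi$ for all $t\ge T$.

**Step 1: Reaching the trap.** Let $T_3$ be the first round after $T$ with $z_t\ge\kappa/2$. We claim that every round from $T$ through $T_3$ is on edge $g$ and has $w_t\in W_g$.

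This holds at $T$. If it holds at $t<T_3$, the policy is concentrated on $A_{g-1}$ and $B_g$. Thus $L_t\in W_g$, and so $w_{t+1}\in W_g$. Lemma A.3(a) shows that $q_t$ puts mass at most $\sigma/2$ outside $\{g-1,g\}$, so round $t+1$ is also on edge $g$.

Suppose $T_3$ were infinite. By the table, $L_{t,g}$ would exceed every other coordinate by at least $7\kappa/8$ for all $t\ge T$. Since $\sum_t\beta_t=\infty$, the estimate $w_{t,g}$ would eventually lead by $\kappa/2$. Then $q_{t,g}\ge1-\sigma/2$ from some round on, and $s_t\to\infty$ would force $\liminf z_t\ge1-\sigma/2$. This is a contradiction, so $T_3$ is finite.

**Step 2: The trap overwrites the estimate.** Put $S=s_{T_3}\ge1$. Let $T_1$ and $T_2$ be the first rounds with $s_t\ge(1-\kappa/4)S$ and $s_t\ge(1-\kappa/8)S$, respectively. Since $h_t\le1/n$,

$$s_{T_2}-s_{T_1}\ge\kappa S/10,\qquad S-s_{T_2}\ge\kappa S/10.\tag{10}$$

For $T_1\le t<T_3$ we have $Q_{t,g}\ge\kappa S/2-\kappa S/4$, so $z_t\ge\kappa/4$. In particular $T_1>T$, and $B_g$ is the only candidate in these rounds.

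Define $Y=\Phi_{T_1}+5\delta S$. By (8),

$$\max\{1,S/4\}\le Y\le2S.$$

Consider any $t<T_1$. If $\min_au_{t,a}\ge\delta$, then $Z_t\le n/\delta$. Otherwise (9) gives $u_{t,a}\le Y$ for all $a$, and the product identity gives $Z_t\le nY^{n-1}$. Summing $\eta_t=h_tZ_t$ yields

$$\tau_{T_1}\le(n/\delta)\,SY^{n-1}.\tag{11}$$

Now let $T_2\le t<T_3$. By (8)–(10), every decoy satisfies

$$u_{t,a}\ge Y+\kappa^2S/10-9\delta S\ge Y(1+\kappa^2/40).$$

By Lemma A.2, every non-decoy other than $B_g$ satisfies $u_{t,a}\ge\kappa^3S/4\ge\kappa^3Y/8$. Using $\log(1+\kappa^2/40)\ge8\gamma$ and (6), we obtain

$$Z_t\ge\prod_{a\ne B_g}u_{t,a}\ge Y^{n-1}(1+\kappa^2/40)^{n/2}(\kappa^3/8)^{4\nu n}\ge Y^{n-1}e^{2\gamma n}.$$

By (10), $\tau_{T_3}\ge(\kappa/10)SY^{n-1}e^{2\gamma n}$. Together with (11), this gives, for large $n$,

$$\tau_{T_3}\ge e^{\gamma n}\max\{\tau_{T_1},\ SY^{n-1}\}.\tag{12}$$

Lemma A.3(b), applied from $T_1$ to $T_3$, now shows that

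$$\|w_{T_3}-c^\circ_{B_g}\|_\infty\le\kappa/8.\tag{13}$$

**Step 3: The specialists barely enter the estimate.** Put $S'=3S/\sigma$ and $I=\{t\ge T_3:s_{t+1}\le S'\}$. Let $\pi_t(A_g)$ be the total mass of the copies of $A_g$. We claim that

$$\Lambda:=\sum_{t\in I}\beta_t\,\pi_t(A_g)\le\kappa/8.\tag{14}$$

Let $v_t$ be the smallest $u_{t,a}$ among these copies. Then $\eta_t\pi_t(A_g)\le nh_t/v_t$. Assumption 1 gives $\beta_t\le C\eta_t\tau_{T_3}^{-\alpha}$ on $I$, so

$$\Lambda\le CnS'\,\tau_{T_3}^{-\alpha}\max_{t\in I}v_t^{-1}.\tag{15}$$

By Lemma A.1, every route has $u_{t,a}\le3S'\le36Y/\sigma$ on $I$.

*Case (i).* The copies have identical costs, so their logits remain equal. The product identity gives $v_t^{-N}\le(3S')^n$, and hence $v_t^{-1}\le(3S')^{1/\nu}$. By (12) and (15),

$$\Lambda\le Cn(36Y/\sigma)^{1+1/\nu}e^{-\gamma\alpha n}Y^{-\alpha(n-1)}.$$

Since $\alpha n\ge K\log n$, we have $e^{-\gamma\alpha n}\le n^{-2}$ and, for large $n$, $\alpha(n-1)\ge1+1/\nu$. Thus $\Lambda\le C(36/\sigma)^{1+1/\nu}/n$.

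*Case (ii).* If $v_t<\delta$, then (7) shows that every copy has $u_{t,a}\le\delta+4\delta S'\le2\delta(3S')$. Since $N-1\ge\nu n/2$, the product identity and the choice of $\delta$ give

$$v_t^{-1}\le(2\delta)^{N-1}(36Y/\sigma)^{n-1}\le Y^{n-1}.$$

Whether or not $v_t<\delta$, we therefore have $v_t^{-1}\le Y^{n-1}/\delta$. By (12) and (15) with $\alpha=1$,

$$\Lambda\le\frac{3Cn}{\sigma\delta}e^{-\gamma n}.$$

In both cases the bound tends to zero with $n$ and does not depend on the checkpoint. This proves (14).

**Step 4: Reaching the next vertex.** Let $T_4$ be the first round $t\ge T_3$ with $z_t\ge1-\sigma$. We show by induction that every round from $T_3$ through $T_4$ is on edge $g$ and satisfies

$$z_t\ge\kappa/2,\qquad s_t\le S',\qquad\|w_t-c^\circ_{B_g}\|_\infty\le\frac\kappa8+\sum_{i=T_3}^{t-1}\beta_i\pi_i(A_g)\le\frac\kappa4.\tag{16}$$

This holds at $T_3$ by Step 1 and (13). Suppose it holds through some $t<T_4$. In each of these rounds the estimate of client $g$ leads by at least $\kappa/2$, so its weight is at least $1-\sigma/2$. Hence round $t+1$ is on edge $g$, and $z_{t+1}\ge z_t$. Moreover,

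$$\sigma s_t<s_t-Q_{t,g}\le S+\sigma s_t/2.$$

It follows that $s_{t+1}\le2S/\sigma+1/n\le S'$, so $t\in I$.

By Lemma A.2, $\pi_t$ is concentrated on $B_g$ and $A_g$. Therefore

$$\|L_t-c^\circ_{B_g}\|_\infty\le\kappa/16+\pi_t(A_g).$$

The recursion for $w_t$ and (14) now give the last part of (16) at $t+1$.

Since $s_t\to\infty$, the bound $s_t\le S'$ forces $T_4$ to be finite. At that round, $x_{T_4,g}\ge1-\sigma$ and $w_{T_4}$ is within $\kappa/4$ of $c^\circ_{B_g}$. Thus $w_{T_4}\in W_{g+1}$, and $T_4$ is a $(g+1)$-checkpoint. □

### A.7 Stage 4: Proof of Theorem 1

By Lemmas A.4 and A.5, every round $t\ge T_-$ lies on an edge. Route $a^\star$ is never a candidate, so Lemmas A.2 and A.4 give

$$\pi_{t,a^\star}\le\frac{2}{\kappa^3ns_t}\quad(t\ge T_-),\qquad\pi_{t,a^\star}\le\frac2{\chi n}\quad(t<T_-).$$

Thus $\pi_{t,a^\star}\le\kappa$ in every round, and $\pi_{t,a^\star}\to0$. The cost of $a^\star$ for any client is at most $2\kappa+\delta\le\epsilon$.

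For $G=4$, every round satisfies

$$L_{t,4}\ge(1-\kappa)(1-6\kappa)-\delta\ge1-\epsilon.$$

For $G=3$, every route other than $a^\star$ has mean cost at least $(1-2\kappa)/3$ under $c^\circ$. The mean coordinate of $L_t$ is therefore at least $(1-\kappa)(1-2\kappa)/3-\delta\ge1/3-\epsilon$. Both bounds concern linear functions of the policy, so they hold for every mixture of iterates.

Finally, under uniform weights every other route costs at least $1/5$ more than $a^\star$. For ERM, (3) gives $u_{t,a}\ge s_t/5-E_t\to\infty$ for all $a\ne a^\star$. Hence ERM converges to $a^\star$. □

### A.8 Proofs of the corollaries

*Corollary 1.* For GroupDRO, $\rho_t=\tau_t+\eta$, and (2) gives $r_t\le R\log4/\tau_t$. Assumption 1 holds with $\alpha=1$ and $C=\max\{2,R\log4/\delta\}$, uniformly over the stated step sizes. Apply case (ii) of Theorem 1. □

*Corollary 2.* Here $\bar\eta=0$, $r_t\le\lambda\log G$, and $\rho_t=(\eta/\beta)(t+1)^{l-k}$. Theorem 2(a) gives the first two claims. If $l>k$, then $\tau_t=\Theta(t^{1-k})$, so $\rho_t=\Theta(\tau_t^\alpha)$ with $\alpha=(l-k)/(1-k)\in(0,1]$. Assumption 1 holds for a constant $C$ that depends only on $\delta$ and the schedules. Choose $n\ge n_0(\epsilon,C)$ with $K(\log n)/n\le\alpha$, and apply case (i) of Theorem 1. □
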